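\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\dist}{\mathit{dist}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Diameter of Optimal Coalitions with Social Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how far apart two members of a coalition can be when a graph is
partitioned so as to maximize the social welfare based on social distance.
For trees the answer is known to be $3$. We show that for general $n$-vertex
graphs it is $\Theta(\log n)$. Every coalition of an optimal partition that
contains an edge has diameter $O(\log(2+d))$, where $d$ is its average degree.
Conversely, for every large $n$ there is an $n$-vertex graph of diameter
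$\Omega(\log n)$ whose only optimal partition is the grand coalition.
We also show that restricting coalitions to diameter at most $D$ loses a
$2^{-\Theta(D)}$ fraction of the optimal welfare in the worst case, as
$D\to\infty$.

\keywords{graph partition \and social distance \and diameter \and expander}
\end{abstract}

\section{Introduction}
A community in a social network is expected to be a small world, in which any
two members are linked by a short chain of acquaintances. When communities are
found by optimizing an objective function, this property is usually not imposed.
It has to follow from the objective.

We consider the objective of Br\^anzei and Larson~\cite{BL}. The utility of a
vertex is the sum of its reciprocal distances to the other members of its
coalition, divided by the size of the coalition. The problem {\sf MaxSWP} asks
for a partition that maximizes the total utility, called the social welfare.
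Okubo, Hanaka and Ono~\cite{OHO} solved {\sf MaxSWP} on trees in linear time.
Their key step is that no coalition in an optimal partition of a tree has
diameter $4$ or more. It is natural to ask what replaces this bound in a general
graph.

One would expect a larger constant. Every connected graph with an edge can be
partitioned so that all utilities are at least $1/2$, whereas a remote member of
a coalition has small utility and dilutes the utility of everybody else. However,
distances are measured inside the coalition. If the graph has cycles, a remote
member may lie on the only shortest path between other members, and expelling it
harms them. The question is how far from the center this effect can reach.

\subsection{Our contribution}
We determine the largest diameter of an optimal coalition up to a constant
factor. Coalitions without an edge have welfare $0$ and are treated as sets of
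singletons throughout.

We first prove that an optimal coalition with $n$ vertices and $m$ edges has
diameter $O(\log(2+m/n))$ (Theorem~\ref{thm:upper}). Thus bounded diameter
extends from trees to planar graphs and to every class of bounded degeneracy.

Our main result is that no constant works for all graphs, and that the logarithm
is the right answer. For every large $n$ we construct an $n$-vertex graph of
diameter $\Omega(\log n)$ in which every way of dividing the vertices strictly
decreases the welfare (Theorem~\ref{thm:lower}). Consequently, the largest
diameter of an optimal coalition is $\Theta(\log d)$ on graphs of degeneracy,
treewidth or maximum degree at most $d$.

Finally, we measure the effect of imposing a diameter bound $D$. Every bound
loses some welfare on some graph, and the worst-case relative loss is
$2^{-\Theta(D)}$ (Theorem~\ref{thm:price}). All these results are asymptotic,
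and we do not try to optimize the constants.

\subsection{Related work}
The closest earlier results are two constant bounds. Okubo et al.~\cite{OHO}
showed that an optimal coalition in a tree is a star, a path on four vertices,
or the five-vertex tree of diameter $3$. Br\^anzei and Larson~\cite{BL} showed
that, in any graph, the coalitions of a core stable partition have diameter at
most $14$. A group that deviates for its own benefit ignores the harm to those it
leaves, so the latter bound does not apply to optimal partitions. Our lower bound
shows that the two notions really differ in this respect. We are not aware of an
earlier study of the diameter of optimal coalitions in general graphs.

The welfare of Nash stable partitions is compared with the optimum by Balliu et
al.~\cite{BFMO} and Kaklamanis et al.~\cite{KKPP}. Ganian et al.~\cite{Ganian}
study a variant in which distances are scored by a finite vector and utilities
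are not normalized. When longer distances are forbidden, a diameter bound is part
of that model. They also give a small example in which the optimum keeps an agent
of negative utility who shortens distances between others. Our construction
iterates an effect of this kind.

Our upper bound cuts a graph along spheres around one vertex, as in the region
growing method~\cite{LR}. Our lower bound uses the expanders of Marcus, Spielman
and Srivastava~\cite{MSS}.

\bigskip

Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:upper}
and~\ref{sec:lower} give the upper and the lower bound, and
Section~\ref{sec:price} treats partitions with a diameter bound. Statements
marked with (*) are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Terminologies}
Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices and $m$
edges. For $C\subseteq V$, we write $\dist_C(u,v)$ for the distance in the
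induced subgraph $G[C]$, with $1/\infty=0$. The diameter of $G$ is $\diam(G)$.
Pairs of vertices are ordered. Logarithms have base $2$ unless indicated, and
$x^+=\max\{x,0\}$.

By~\cite{MSS}, for all $K\ge3$ and $N\ge 2$ there is a $K$-regular bipartite
multigraph with $N$ vertices on each side whose biadjacency matrix has second
singular value at most $2\sqrt{K-1}$. The expander mixing lemma
(see~\cite{HLW}) turns this into the following form.

\begin{proposition}[\cite{MSS}]\label{prop:exp}
For all $K\ge3$ and $N\ge2$ there is a $K$-regular bipartite multigraph $H$ with
sides of size $N$ such that, for any subsets $Q$ and $Q'$ of opposite sides, the
number of edges between them satisfies
\[
 e_H(Q,Q')\le \frac{K|Q||Q'|}{N}+2\sqrt{K|Q||Q'|}.
\]
\end{proposition}

\subsection{Coalition and utility}
Following~\cite{BL,OHO}, a \emph{coalition} is a nonempty set $C\subseteq V$, and
the \emph{utility} of $v\in C$ is
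\[
 U(v,C)=\frac1{|C|}\sum_{u\in C\setminus\{v\}}\frac1{\dist_C(u,v)}.
\]
We put $\varphi(C)=\sum_{v\in C}U(v,C)$ and $\Phi(C)=|C|\varphi(C)$. The
\emph{social welfare} of a partition $\mathcal C$ of $V$ is
$\varphi(G,\mathcal C)=\sum_{C\in\mathcal C}\varphi(C)$. Its maximum is
$\OPT(G)\le n$, and a partition attaining it is \emph{optimal}.

\begin{proposition}[\cite{BL}]\label{prop:half}
If $G$ has no vertex of degree $0$, then $\OPT(G)\ge n/2$.
\end{proposition}

We call $G$ \emph{indivisible} if it is connected, $n\ge2$, and $\{V\}$ is
optimal. If a coalition $C$ of an optimal partition contains an edge, then $G[C]$
is indivisible. Indeed, if $G[C]$ were disconnected, splitting it into components
would increase every positive utility, and a better partition of $G[C]$ could
replace $C$. It therefore suffices to study indivisible graphs.

For $Q\subseteq V$, we measure the stretching of distances caused by passing from
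$V$ to $C$ by
\[
 \loss_C(Q)=\sum_{u,v\in Q\cap C,\ u\ne v}
 \left(\frac1{\dist_V(u,v)}-\frac1{\dist_C(u,v)}\right).
\]
Every term of this sum is nonnegative.

\section{Upper bound on the diameter}\label{sec:upper}
In this section $G$ is indivisible. By Proposition~\ref{prop:half},
$\Phi(V)\ge n^2/2$, so some vertex $v_0$ has $U(v_0,V)\ge1/2$. We call
$f(u)=\dist_V(v_0,u)$ the \emph{depth} of $u$. Let $I$ and $J$ be the depths of
two independent uniformly random vertices.

For an integer $r\ge6$, let $R_r$ be the set of vertices of depth at least $r$
that have a neighbor of depth at least $r$, and let $C_r=V\setminus R_r$.
We compare $\{V\}$ with the partition that keeps $C_r$ and divides $R_r$ by
Proposition~\ref{prop:half}.

\begin{lemma}[*]\label{lem:cut}
For every integer $r\ge6$, the following hold.
\begin{enumerate}
\item[(a)] $\diam(G[C_r])\le2r$ and $\Phi(V)-\Phi(C_r)\le n^2\Pr[I+J\ge r]$.
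\item[(b)] $\displaystyle
 \Pr[I>r]\le10\,\Ex\left[\frac{\ind[I+J\ge r]}{\max\{1,|I-r|\}}\right]$.
\end{enumerate}
\end{lemma}

Part (b) bounds the tail of $I$ in terms of the tail of $I+J$. This gives a
quadratic inequality for the generating function of $I$, which forces exponential
decay. Let $z_0=1+10^{-4}$.

\begin{lemma}[*]\label{lem:mgf}
We have $\Ex[z_0^I]<2$ and $\Ex\bigl[z_0^I\ind[I\ge8]\bigr]\le6\Pr[I\ge8]$.
\end{lemma}

Only $O(m/n)$ vertices can have depth $8$ or more, and so we obtain the upper
bound.

\begin{theorem}[*]\label{thm:upper}
An indivisible graph with $n$ vertices and $m$ edges has diameter at most
$2\log_{z_0}(45m/n)$.
\end{theorem}

\section{Optimal coalition with a large diameter}\label{sec:lower}
The construction has two parts. The first is a \emph{tower} of logarithmic
height, in which every vertex shortens enough distances to be worth keeping.
The tower must stand on two large sets with no common neighbor outside it.
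The second part is a graph that contains such sets and is expensive to split.

\subsection{Tower}\label{sec:tower}
Fix $\varepsilon>0$, let $n$ be large, and let $A$ and $B$ be disjoint sets with
$\varepsilon n\le|A|=|B|\le n$. Define
\[
 h_0=0,\qquad h_1=1,\qquad
 h_{j+1}=2h_j-h_{\lfloor j/2\rfloor}\quad(j\ge1),
\]
and put $r_j=h_{j+1}-h_j$, which is a positive integer. Let $q$ be the least
power of two with $q^2\ge24n$, and let $\nu_0$ be the least integer with
$4\cdot2^{-\nu_0}q^2\le|A|$. Set
\[
 \nu_j=(\nu_0+6)2^j-4j-6,\qquad n_j=2^{-\nu_j}q^2,\qquad g_j=4^jq.
\]
Since $\nu_{j+1}=2\nu_j+4j+2$, we have $(n_j/g_j)^2=4n_{j+1}$. Let $\ell$ be the
least index with $n_\ell<2g_\ell$. For $j<\ell$, the ratio $n_j/g_j$ is a power
of two and is at least $2$.

We build \emph{terminals} of levels $0,\dots,\ell$. The terminals of level $j$
form $2^{j+2}$ \emph{classes} of size $n_j$, labeled by the bit strings
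$(\sigma_j,\dots,\sigma_{2j+1})$. At level $0$ we choose four disjoint classes,
those with $\sigma_0=0$ in $A$ and those with $\sigma_0=1$ in $B$. For $j<\ell$,
level $j+1$ is obtained as follows.
\begin{enumerate}
\item Divide each class of level $j$ into \emph{groups} of size $g_j$.
\item For each string $\tau=(\sigma_{j+1},\dots,\sigma_{2j+1})$, each group $Q$
of class $(0,\tau)$ and each group $Q'$ of class $(1,\tau)$, add a path on
$2r_j-1$ new vertices. Join its first vertex to all of $Q$ and its last vertex to
all of $Q'$. This path is a \emph{bridge} of level $j$, and it \emph{serves} the
pairs in $(Q\times Q')\cup(Q'\times Q)$.
\item For each $\tau$, divide the $4n_{j+1}$ middle vertices of these bridges
into four equal classes, labeled $(\tau,\sigma_{2j+2},\sigma_{2j+3})$. They are
the terminals of level $j+1$.
\end{enumerate}
Let $T$ be the set of all vertices of bridges. The \emph{tower} is the resulting
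graph on $A\cup B\cup T$, in which $A\cup B$ is independent. A \emph{host} is an
$n$-vertex graph that contains the tower as an induced subgraph, such that no
vertex outside the tower has a neighbor in $T$ or has neighbors in both $A$
and $B$.

Each level roughly squares the proportion of terminals, so there are only about
$\log\log n$ levels. However, each level also nearly doubles the height.

\begin{lemma}[*]\label{lem:size}
We have $|T|\le|A|^2/n$. For large $n$, every host has diameter at least
$c\log n$, where $c>0$ depends only on $\varepsilon$.
\end{lemma}

The bit $\sigma_j$ is fixed at level $\lfloor j/2\rfloor$ and is not used until
level $j$. This forces a path that avoids the bridges of level $j$ to make a long
descent before it can change that bit.

\begin{lemma}[*]\label{lem:unique}
If a bridge of level $j$ serves $(u,v)$, then in any host the path through this
bridge is the only $u$--$v$ path of length at most $2r_j$.
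\end{lemma}

\begin{lemma}[*]\label{lem:tower}
In any host, every coalition $C$ and its complement $R=V\setminus C$ satisfy
\[
 \loss_C(A\cup B\cup T)\ge3n|R\cap T|-|A||R|.
\]
\end{lemma}

\subsection{Host graph}\label{sec:host}
Let $k$ be a large integer, to be fixed at the end, and let $K=k^2$. Let $n$ be
sufficiently large in terms of $k$, and in particular $n\ge k^8$. Let $N$ be the
largest multiple of $k$ with $12K^2N\le n$. We define a graph $G_n$ in four
steps.
\begin{enumerate}
\item For distinct $i,j\in\{1,2,3\}$, take a set $X_{ij}$ of $N$ vertices, and
join $X_{ij}$ completely to $X_{ji}$. Let $X^0$ be the union of the six sets.
\item For each $i$, place a copy $H_i$ of the multigraph of
Proposition~\ref{prop:exp} between the two sets $X_{ij}$, $j\ne i$, and subdivide
each of its edges once. Let $W_i$ be the set of the $KN$ subdividing vertices,
and let $W=W_1\cup W_2\cup W_3$. The two neighbors of $w\in W$ in $X^0$ are its
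\emph{ends}.
\item Choose $Y\subseteq X_{12}$ and $Y'\subseteq X_{21}$ of size $N/k$, and
delete the edges between them. For each $y\in Y$, add a vertex $a_y$ adjacent to
all of $Y'$ and to the $K$ neighbors of $y$ in $W$. Let $A=\{a_y\mid y\in Y\}$
and $X=X^0\cup A$.
\item Add a set $B$ of $N/k$ vertices and build the tower on $A$ and $B$, with
$\varepsilon=1/(13k^5)$. Extend $B$ by new vertices to an independent set $P$ so
that there are $n$ vertices in total. Join $P$ completely to $X$, except that
there is no edge between $B$ and $A\cup Y'$.
\end{enumerate}
Step 4 is possible because $|W|=3KN$, $|X|\le7N$ and $|T|\le|B|=N/k$.
The graph $G_n$ is connected, and $V=P\cup W\cup X\cup T$. Outside $T$, the
neighbors of $A$ lie in $P\cup W\cup Y'$ and those of $B$ lie in
$X^0\setminus Y'$. Hence $G_n$ is a host.

Put $\widehat X_{12}=X_{12}\cup A$, and $\widehat X_{ij}=X_{ij}$ for the other
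indices. All neighbors of $W$ lie in $X$, which gives the following facts.
\begin{enumerate}
\item[(D1)] At most $2K$ vertices of $W$, counting $w$ itself, are within
distance $2$ of $w\in W_i$, and all of them lie in $W_i$. The other vertices of
$W_i$ are at distance $4$ from $w$.
\item[(D2)] If $w\in W_i$, $w'\in W_j$ and $i\ne j$, then $\dist_V(w,w')=3$ and
the shortest path is unique. Its inner vertices are the end of $w$ in $X_{ij}$
and the end of $w'$ in $X_{ji}$, with one exception: if these ends are $y\in Y$
and $y'\in Y'$ in some order, then $a_y$ replaces $y$.
\item[(D3)] A vertex of $P$ is at distance $2$ from every other vertex of
$P\cup W$.
\end{enumerate}

\subsection{Social welfare of the host graph}\label{sec:welfare}
In the analysis of $G_n$, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are
absolute. The symbol $o(1)$ denotes a quantity whose absolute value is bounded,
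uniformly in $n$ and in the partition, by a function of $k$ that tends to $0$.

We first turn welfare into a nonnegative cost. Let $\chi$ be the indicator
function of $X\cup T$. For a coalition $S$ and distinct $u,v\in S$, put
\[
 \kappa_S(u,v)=\frac{1+\chi(u)+\chi(v)}2-\frac1{\dist_S(u,v)},
 \qquad \kappa_S(u,u)=\chi(u).
\]
Every edge meets $X\cup T$, so $0\le\kappa_S\le3/2$. Define
\[
 \Lambda(S)=\sum_{u,v\in S}\kappa_S(u,v),\qquad
 \cost(S)=\frac12+\frac{\Lambda(S)}{|S|}.
\]
Expanding the sum gives $\varphi(S)=|S|/2+\sum_{u\in S}\chi(u)-\cost(S)$.
Hence every partition $\mathcal C$ satisfies
\begin{equation}\label{eq:cost}
 \varphi(V)-\varphi(G_n,\mathcal C)=\sum_{S\in\mathcal C}\cost(S)-\cost(V).
\end{equation}
Let $\gamma=\sqrt{7/36}$ and $\lambda=\gamma|W|/n$. By the choice of $N$,
\begin{equation}\label{eq:lambda}
 \lambda\le\frac{\gamma}{4K}
 \qquad\text{and}\qquad
 \lambda^2n=\lambda\gamma|W|=\Theta(N).
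\end{equation}
Almost all of the cost of the grand coalition comes from pairs in $W$.

\begin{lemma}[*]\label{lem:rows}
The sum $\kappa(u)=\sum_{v\in V}\kappa_V(u,v)$ is $(\gamma^2+o(1))|W|$ for
$u\in W$, is $O(|W|)$ for $u\in X$, is $o(N)$ for $u\in P$, and is at most $3n/2$
for $u\in T$. Moreover, both $\Lambda(V)/n$ and $\cost(V)$ are
$(1+o(1))\lambda^2n$.
\end{lemma}

Next we bound the cost of an arbitrary coalition. For $0\le\alpha\le2/3$, let
$\gamma_\alpha=\sqrt{1/4-\alpha/12}$, so that
$\gamma=\gamma_{2/3}\le\gamma_\alpha\le1/2$.

\begin{lemma}[*]\label{lem:price}
Let $S$ be a coalition, $Q\subseteq S\cap W$, and $0\le\alpha\le2/3$. Suppose
that at most $\alpha|Q|^2$ pairs of $Q$ are at distance $3$ in $G_n[S]$.
Then $\sqrt{\Lambda(S)}\ge\gamma_\alpha|Q|-K/(2\gamma)$, and
\[
 \cost(S)\ge\frac14+2\mu\gamma_\alpha|Q|-\mu^2|S|
 \qquad\text{for all }0\le\mu\le\lambda.
\]
\end{lemma}

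Call a partition $\mathcal C$ \emph{competitive} if
$\varphi(G_n,\mathcal C)\ge\varphi(V)-1/4$. By Lemma~\ref{lem:price}, such a
partition must keep almost every vertex of $W$ with both of its ends. Expansion
then forces one coalition to contain almost everything.

\begin{lemma}[*]\label{lem:giant}
Every competitive partition has a coalition $C$ with $|W\setminus C|=o(|W|)$,
$|X\setminus C|=o(N)$ and $|V\setminus C|=o(n)$.
\end{lemma}

The remainder $V\setminus C$ could still contain the whole tower. We exclude this
by a second comparison, whose error terms shrink with the remainder.

\begin{lemma}[*]\label{lem:exact}
If $k$ is sufficiently large, then $\{V\}$ is the only competitive partition
of $G_n$.
\end{lemma}

We now fix such a $k$. Then $\varepsilon$ is an absolute constant, and
Lemmas~\ref{lem:size} and~\ref{lem:exact} give the main theorem.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large $n$, some
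connected $n$-vertex graph $G_n$ has diameter at least $c\log n$ and satisfies
$\varphi(G_n,\mathcal C)<\varphi(V)-1/4$ for every partition
$\mathcal C\ne\{V\}$.
\end{theorem}

If a graph has degeneracy, treewidth or maximum degree at most $d$, then each of
its subgraphs has at most $d$ times as many edges as vertices. The graph $G_d$
satisfies all three restrictions. Thus Theorems~\ref{thm:upper}
and~\ref{thm:lower} match.

\begin{corollary}
The largest diameter of a coalition that contains an edge and belongs to an
optimal partition is $\Theta(\log n)$ on $n$-vertex graphs. It is
$\Theta(\log d)$, as $d\to\infty$, on graphs of degeneracy at most $d$. The same
holds for treewidth and for maximum degree.
\end{corollary}

\section{Optimal partition with a diameter bound}\label{sec:price}
Let $\OPT_D(G)$ be the maximum welfare of a partition whose coalitions all have
diameter at most $D$. The worst-case relative loss is
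\[
 \eta(D)=\sup_G\left(1-\frac{\OPT_D(G)}{\OPT(G)}\right),
\]
where $G$ ranges over graphs with at least one edge. On trees nothing is lost
once $D\ge3$~\cite{OHO}. On general graphs the loss never vanishes, but it decays
exponentially.

\begin{theorem}[*]\label{thm:price}
As $D\to\infty$, we have $\eta(D)=2^{-\Theta(D)}$.
\end{theorem}

\begin{thebibliography}{8}

\bibitem{BFMO}
Balliu, A., Flammini, M., Melideo, G., Olivetti, D.: On non-cooperativeness in
social distance games. J. Artif. Intell. Res. \textbf{66}, 625--653 (2019)

\bibitem{BL}
Br\^anzei, S., Larson, K.: Social distance games. In: IJCAI 2011, pp. 91--96
(2011)

\bibitem{Ganian}
Ganian, R., Hamm, T., Knop, D., Roy, S., Schierreich, \v{S}., Such\'y, O.:
Maximizing social welfare in score-based social distance games. In: TARK 2023,
EPTCS \textbf{379}, pp. 272--286 (2023). Full version: arXiv:2312.07632

\bibitem{HLW}
Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications.
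Bull. Amer. Math. Soc. \textbf{43}(4), 439--561 (2006)

\bibitem{KKPP}
Kaklamanis, C., Kanellopoulos, P., Papaioannou, K., Patouchas, D.: On the price
of stability of some simple graph-based hedonic games. Theoret. Comput. Sci.
\textbf{855}, 1--15 (2021)

\bibitem{LR}
Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in
designing approximation algorithms. J. ACM \textbf{46}(6), 787--832 (1999)

\bibitem{MSS}
Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families IV: Bipartite
Ramanujan graphs of all sizes. SIAM J. Comput. \textbf{47}(6), 2488--2509 (2018)

\bibitem{OHO}
Okubo, M., Hanaka, T., Ono, H.: Optimal partition of a tree with social distance.
arXiv:1809.03392 (2018)

\end{thebibliography}

\appendix

\section{Omitted proofs in Section~\ref{sec:upper}}
Write $F_r=\Pr[I\ge r]$. Since $1/2\le U(v_0,V)\le(1-F_6)+F_6/6$, we have
\begin{equation}\label{eq:F6}
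 F_6\le3/5.
\end{equation}

\begin{proof}[of Lemma~\ref{lem:cut}]
Write $C=C_r$ and $R=R_r$. All vertices of depth greater than $r$ lie in $R$, and
all vertices of depth less than $r$ lie in $C$. Hence a shortest path from a
vertex of $C$ to $v_0$ stays in $C$, and $\diam(G[C])\le2r$.

The difference $\Phi(V)-\Phi(C)$ is a sum over pairs $(u,v)$ of distinct
vertices. A pair that meets $R$ contributes $1/\dist_V(u,v)$, and a pair inside
$C$ contributes $1/\dist_V(u,v)-1/\dist_C(u,v)$. Consider a pair outside
$R\times R$ with a positive contribution. A shortest $u$--$v$ path meets both $C$
and $R$, so it contains a vertex of depth exactly $r$. Therefore
\[
 f(u)+f(v)\ge\dist_V(u,v)\ge|f(u)-r|+|f(v)-r|\ge2r-f(u)-f(v).
\]
Thus $f(u)+f(v)\ge r$, and the contribution is at most $1/\max\{1,|f(u)-r|\}$.
Pairs in $R\times R$ also have $f(u)+f(v)\ge r$ and contribute at most $1$.
This proves (a).

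Let $\rho=|R|/n$. By~\eqref{eq:F6}, $F_{r+1}\le\rho\le3/5$. The graph $G[R]$ has
no vertex of degree $0$, so indivisibility and Proposition~\ref{prop:half} give
\[
 \frac{\Phi(V)}n\ge\frac{\Phi(C)}{(1-\rho)n}+\frac{\rho n}2.
\]
Using $\Phi(V)\ge n^2/2$, we obtain
\[
 \Phi(V)-\Phi(C)\ge\rho\,\Phi(V)+\frac{\rho(1-\rho)n^2}2
 \ge\Bigl(\rho-\frac{\rho^2}2\Bigr)n^2.
\]
The pairs in $R\times R$ contribute at most $\rho^2n^2$. The other pairs
therefore contribute at least $\rho(1-3\rho/2)n^2\ge F_{r+1}n^2/10$. Comparing
this with the bound on their individual contributions proves (b).
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:mgf}]
Let $1<z\le z_0$. By the Cauchy--Schwarz inequality, summing over integers $r$,
\[
 \sum_{r\le I+J}\frac{10(z-1)z^r}{\max\{1,|I-r|\}}
 \le10(z-1)z^{I+J}\sqrt{\frac{z^2}{z^2-1}}\sqrt{1+\frac{\pi^2}3}
 \le\frac{z^{I+J}}5.
\]
Multiply Lemma~\ref{lem:cut}(b) by $(z-1)z^r$ and sum over $r\ge s$, where
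$s\ge6$ is an integer. The left side telescopes, and we get
\begin{equation}\label{eq:mgf}
 \Ex\bigl[(z^I-z^s)^+\bigr]\le\frac15\,\Ex\bigl[z^{I+J}\ind[I+J\ge s]\bigr].
\end{equation}
Put $M(z)=\Ex[z^I]$. With $s=6$, \eqref{eq:mgf} gives $M(z)\le z^6+M(z)^2/5$,
which rules out $M(z)=2$. Since $M$ is continuous and $M(1)=1$, it follows that
$M(z_0)<2$.

Now put $M'=\Ex[z_0^I\ind[I\ge8]]$ and take $s=15$. If $I+J\ge15$, then $I\ge8$
or $J\ge8$. Hence~\eqref{eq:mgf} gives
\[
 M'-z_0^{15}F_8\le\tfrac25M(z_0)M'\le\tfrac45M',
\]
and so $M'\le5z_0^{15}F_8\le6F_8$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By~\eqref{eq:F6}, at least $2n/5$ vertices have depth at most $5$. Each of them
is at distance at least $3$ from each of the $nF_8$ vertices of depth at least
$8$. Comparing every term of $\Phi(V)$ with $1/2$, we obtain
\[
 \frac{n^2}2\le\Phi(V)\le\frac{n^2}2+m-\frac16\cdot2\cdot\frac{2n}5\cdot nF_8.
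\]
Thus $nF_8\le15m/(2n)$. Let $r^*$ be the maximum depth. If $r^*\ge8$,
Lemma~\ref{lem:mgf} gives $z_0^{r^*}\le6nF_8\le45m/n$. If $r^*\le7$, then
$z_0^{r^*}\le45m/n$ holds because $m/n\ge1/2$. Finally, $\diam(G)\le2r^*$.
\qed\end{proof}

\section{Omitted proofs in Section~\ref{sec:lower}}
\subsection{Tower}
We assign a \emph{height} to every vertex of a host. Vertices outside the tower
have height $-1$, and those of $A\cup B$ have height $0$. The $i$th vertex of a
bridge of level $j$ has height $h_j+\min\{i,2r_j-i\}$. Terminals of level $j$
then have height $h_j$, and the heights of adjacent vertices differ by at
most $1$.

\begin{proof}[of Lemma~\ref{lem:size}]
The recurrence gives $h_j\le2^{j-1}$, and hence $r_j\le2^j$. There are
$2^{j+1}(n_j/g_j)^2$ bridges of level $j$, each with fewer than $2^{j+1}$
vertices. Since $n_j\le n_0\le|A|/4$,
\[
 |T|\le\sum_{j\ge0}\frac{4^{j+1}n_0^2}{16^jq^2}
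 =\frac{16n_0^2}{3q^2}\le\frac{|A|^2}n.
\]
For $j\ge1$, the recurrence also gives
\[
 \frac{h_j}{2^j}=\frac12-\sum_{i=1}^{j-1}\frac{h_{\lfloor i/2\rfloor}}{2^{i+1}}
 \ge\frac12-\sum_{p\ge1}2^{p-1}\bigl(2^{-2p-1}+2^{-2p-2}\bigr)=\frac18.
\]
From $n_\ell<2g_\ell$ we get $\log q<\nu_\ell+2\ell+1\le(\nu_0+6)2^\ell$.
Moreover, $1<2^{\nu_0}<8q^2/|A|\le768/\varepsilon$. Hence $\ell\ge1$ for large
$n$, and
\[
 h_\ell\ge\frac{2^\ell}8\ge\frac{\log n}{16\,(\log(768/\varepsilon)+6)}.
\]
A terminal of level $\ell$ is at distance at least $h_\ell$ from $A$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:unique}]
The terminals $u$ and $v$ determine their groups, so exactly one bridge serves
them. If $j=0$, then one of them lies in $A$ and the other in $B$. They are not
adjacent, and their only common neighbor is this bridge. Since $r_0=1$, the claim
follows.

Let $j\ge1$ and $i=\lfloor j/2\rfloor$, so that $r_j=h_j-h_i$. The label of every
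terminal of a level $p$ with $i\le p\le j$ contains the bit $\sigma_j$. If
$i\le p<j$, the two groups and the middle vertex of a bridge of level $p$ agree
on this bit, and we give that value to all vertices of the bridge. On a bridge of
level $j$, we give each vertex other than the middle one the bit of the nearer
group. Let $Z$ be the set of all vertices that carry a value of $\sigma_j$ in one
of these ways. Adjacent vertices of $Z$ carry the same value. A vertex outside
$Z$ with a neighbor in $Z$ has height $h_i-1$ or $h_{j+1}$.

Since $u$ and $v$ carry different values, every $u$--$v$ path leaves $Z$. If it
reaches height $h_i-1$, its length is at least $2(h_j-h_i+1)>2r_j$. If it reaches
height $h_{j+1}$, its length is at least $2r_j$. In the case of equality, it
ascends at every step from $u$ to the middle vertex of a bridge of level $j$, and
then descends at every step to $v$. Both halves run along that bridge, which
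therefore serves $(u,v)$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:tower}]
Give each pair served at level $j$ the weight $1/(2r_j)-1/(2r_j+1)$, which lies
between $1/(6r_j^2)$ and $1/6$. Since $g_j^2\ge24n\cdot16^j\ge24nr_j^3$, the
$2g_j^2$ pairs served by one bridge have total weight at least $8nr_j$. This is
at least $4n$ times the number of vertices of the bridge. No pair is served
twice, so the pairs served by the bridges that meet $R$ have total weight at
least $4n|R\cap T|$.

Discard the pairs that have a member in $R$. A vertex of $T$ belongs to at most
$2n$ served pairs, and a vertex of $A\cup B$ to at most $2|A|$. Thus the
discarded weight is at most $n|R\cap T|+|A||R|$. By Lemma~\ref{lem:unique}, every
remaining pair contributes at least its weight to $\loss_C(A\cup B\cup T)$.
\qed\end{proof}

\subsection{Costs of coalitions}
For distinct $w,w'\in S\cap W$, the value $\kappa_S(w,w')$ is $0$, $1/6$ or $1/4$
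when $\dist_S(w,w')$ is $2$, $3$ or $4$, respectively. It exceeds $1/4$ at larger
distances.

\begin{proof}[of Lemma~\ref{lem:rows}]
Let $u\in W$. By (D1) and (D2), the vertices of $W$ contribute
\[
 \frac14\cdot\frac{|W|}3+\frac16\cdot\frac{2|W|}3-O(K)=(\gamma^2+o(1))|W|
\]
to $\kappa(u)$. The set $P$ contributes $0$ by (D3), and $X\cup T$ contributes
$O(N)=o(|W|)$.

For $u\in X$, the set $P\setminus B$ contributes $0$, and there are $O(|W|)$
other vertices. For $u\in P$, only the $O(N/k)$ vertices of $A\cup Y'\cup T$ can
contribute. For $u\in T$, we use $\kappa_V\le3/2$.

We have $|X|=o(|W|)$, $nN=\Theta(|W|^2)$ and $n|T|\le|A|^2=o(|W|^2)$. Summing
over $u$ therefore gives $\Lambda(V)=(1+o(1))\gamma^2|W|^2=(1+o(1))\lambda^2n^2$.
The term $1/2$ in $\cost(V)$ is $o(\lambda^2n)$ by~\eqref{eq:lambda}.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:price}]
By (D1), at most $2K|Q|$ pairs of $Q$, including the diagonal ones, are at
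distance at most $2$ in $G_n[S]$. All terms of $\Lambda(S)$ are nonnegative, so
\[
 \Lambda(S)\ge\frac{|Q|^2}4-\frac{\alpha|Q|^2}{12}-\frac{K|Q|}2
 \ge\gamma_\alpha|Q|\Bigl(\gamma_\alpha|Q|-\frac K{2\gamma}\Bigr).
\]
This implies the first claim, which is trivial if the last factor is negative.
By the inequality of arithmetic and geometric means,
\[
 \cost(S)+\mu^2|S|\ge\frac12+2\mu\sqrt{\Lambda(S)}
 \ge\frac12+2\mu\gamma_\alpha|Q|-\frac{\mu K}\gamma,
\]
and $\mu K/\gamma\le1/4$ by~\eqref{eq:lambda}.
\qed\end{proof}

\subsection{Optimality of the grand coalition}

\begin{proof}[of Lemma~\ref{lem:giant}]
Let $\mathcal C$ be competitive. For $S\in\mathcal C$, write $s=|S\cap W|$ and
$s_i=|S\cap W_i|$. Let $\alpha_Ss^2$ be the number of pairs of $S\cap W$ at
distance $3$ in $G_n[S]$, with $\alpha_S=2/3$ if $s=0$. The inner vertices of a
path of length $3$ between vertices of $W$ lie in $\widehat X_{ij}$ and
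$\widehat X_{ji}$ for some $i\ne j$, so the members of such a pair lie in
different sets $W_i$. Let $b_S$ count the pairs of $S\cap W$ whose members lie in
different sets $W_i$ and are not at distance $3$ in $G_n[S]$. Then
\begin{equation}\label{eq:slack}
 \Bigl(\frac23-\alpha_S\Bigr)s^2=\sum_{i=1}^3\Bigl(s_i-\frac s3\Bigr)^2+b_S.
\end{equation}
In particular, $\alpha_S\le2/3$. Apply Lemma~\ref{lem:price} to every
$S\in\mathcal C$, with $Q=S\cap W$ and $\mu=\lambda$. Since
$\gamma_\alpha-\gamma\ge(2/3-\alpha)/12$ and $\lambda\gamma|W|=\lambda^2n$,
\[
 \sum_{S\in\mathcal C}\cost(S)\ge\lambda^2n
 +\frac\lambda6\sum_{S\in\mathcal C}\Bigl(\frac23-\alpha_S\Bigr)|S\cap W|.
\]
The left side is at most $(1+o(1))\lambda^2n$ by~\eqref{eq:cost} and
Lemma~\ref{lem:rows}. Hence the last sum is at most $\theta^2|W|$ for some
positive $\theta=o(1)$.

Call $S$ \emph{good} if $2/3-\alpha_S\le\theta$. At most $\theta|W|$ vertices of
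$W$ lie in coalitions that are not good. If $S$ is good, \eqref{eq:slack} gives
$s_i=(1/3+o(1))s\ge s/4$ for all $i$, and $b_S\le\theta s^2$.

Call $w\in W$ \emph{intact} if its coalition contains both of its ends. Suppose
that $S$ is good, that $w\in S\cap W_i$ has no end in $Y$, and that its end in
$X_{ij}$ is outside $S$. By (D2), the $s_j\ge s/4$ pairs $(w,w')$ with
$w'\in S\cap W_j$ are counted by $b_S$. So $S$ has at most $4\theta s$ such
vertices $w$. Only $KN/k=o(|W|)$ vertices have an end in $Y$. Thus all but
$o(|W|)$ vertices of $W$ are intact.

We count the intact vertices of $W_1$. Proposition~\ref{prop:exp} and the
Cauchy--Schwarz inequality give
\[
 (1-o(1))KN\le\sum_{S\in\mathcal C}e_{H_1}(S\cap X_{12},S\cap X_{13})
 \le K\max_{S\in\mathcal C}|S\cap X_{12}|+2kN.
\]
Hence some $C\in\mathcal C$ contains $(1-o(1))N$ vertices of $X_{12}$. It also
contains their intact neighbors in $W_1$, so $|C\cap W_1|=(1-o(1))KN$. This
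exceeds $\theta|W|$, so $C$ is good, and therefore $|C\cap W|=(1-o(1))|W|$.

A vertex of $X^0\setminus C$ is an end of $K$ vertices of $W$, each of which is
outside $C$ or is not intact. Thus $K|X^0\setminus C|=o(|W|)$. Since $|A|=o(N)$,
we get $|X\setminus C|=o(N)$.

Finally, the first claim of Lemma~\ref{lem:price}, with $Q=C\cap W$ and
$\alpha=2/3$, gives $\Lambda(C)\ge(1-o(1))\lambda^2n^2$. All costs are positive,
so $\Lambda(C)/|C|\le(1+o(1))\lambda^2n$. Hence $|C|\ge(1-o(1))n$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:exact}]
Suppose that $\mathcal C\ne\{V\}$ is competitive. Take $C$ from
Lemma~\ref{lem:giant}, and put
\[
 R=V\setminus C\ne\emptyset,\qquad t=|R\cap W|,\qquad
 \delta=\frac{\loss_C(W)}{|W|},\qquad \xi=t+\delta.
\]

\medskip\noindent\textbf{Step 1: vertices of $X$ outside $C$.}
We show that
\begin{equation}\label{eq:RX}
 |R\cap X^0|=O(\xi/k^2)\qquad\text{and}\qquad|R\cap A|=O(\xi/k).
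\end{equation}
Suppose that $w\in C\cap W_i$ and that its end in $X_{ij}$ belongs to $R$.
At least $|W|/4$ vertices $w'\in C\cap W_j$ have no end in $Y'$. By (D2), each
such pair $(w,w')$ contributes at least $1/3-1/4=1/12$ to $\loss_C(W)$.
So at most $48\delta$ vertices of $C\cap W$ have an end in $R$. Counting the
edges between $R\cap X^0$ and $W$ gives $K|R\cap X^0|\le2(t+48\delta)$, which is
the first bound.

Exactly $kN$ vertices of $W$ have an end in $Y$, and the same holds for $Y'$.
Consider the pairs $(w,w')$ of $W$ in which $w$ has a neighbor in $R\cap A$ and
$w'$ has an end in $Y'$. There are $K|R\cap A|\cdot kN$ of them, and at most
$t\cdot kN$ have a member in $R$. By (D2), each of the others contributes at
least $1/12$ to $\loss_C(W)=3k^2N\delta$. Hence
$k^2|R\cap A|\le t+36k\delta$, which gives the second bound.

\medskip\noindent\textbf{Step 2: the cost of the other coalitions.}
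Call $w\in R\cap W_i$ \emph{two-sided} if it has a neighbor in
$R\cap\widehat X_{ij}$ for both indices $j\ne i$. Then both ends of $w$ lie in
\[
 R^*=(R\cap X^0)\cup\{y\in Y\mid a_y\in R\}.
\]
Let $Q$ and $Q'$ be the intersections of $R^*$ with the two sides of $H_i$, where
$Q'$ belongs to a side other than $X_{12}$. By~\eqref{eq:RX}, $|Q|=O(\xi/k)$ and
$|Q'|=O(\xi/k^2)$. By Lemma~\ref{lem:giant}, also $|Q|=o(N)$.
Proposition~\ref{prop:exp} gives
\[
 e_{H_i}(Q,Q')\le o(1)\cdot K|Q'|+2k\sqrt{|Q||Q'|}
 =o(\xi)+O(\xi/\sqrt k)=o(\xi).
\]
Thus there are $o(\xi)$ two-sided vertices.

For $S\in\mathcal C\setminus\{C\}$, let $Q_S$ be the set of vertices of $S\cap W$
that are not two-sided. Color $w\in Q_S$ red if it has a neighbor in some
$S\cap\widehat X_{ij}$ with $i<j$, and blue otherwise. A path of length $3$
between vertices of $W$ passes from some $\widehat X_{ij}$ to $\widehat X_{ji}$.
Hence two vertices of $Q_S$ at distance $3$ in $G_n[S]$ have different colors,
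and there are at most $|Q_S|^2/2$ such pairs.

Apply Lemma~\ref{lem:price} to $S$ and $Q_S$ with $\alpha=1/2$ and
$\mu=0.99\lambda$. Note that
$0.99\gamma_{1/2}=0.99\sqrt{15/14}\,\gamma>1.02\gamma$. There is at least one
such coalition $S$, so summing gives
\begin{equation}\label{eq:outside}
 \sum_{S\in\mathcal C\setminus\{C\}}\cost(S)
 \ge\frac14+\lambda\bigl(2.04\gamma t-o(\xi)\bigr)-0.99\lambda^2|R|.
\end{equation}

\medskip\noindent\textbf{Step 3: the cost of $C$.}
Passing from $\Lambda(V)$ to $\Lambda(C)$ removes the terms of the pairs that
meet $R$, and adds $\loss_C(V)$ to the remaining terms. The sets $W$ and
$A\cup B\cup T$ are disjoint, so
\[
 \Lambda(C)-\Lambda(V)\ge\loss_C(W)+\loss_C(A\cup B\cup T)
 -2\sum_{u\in R}\kappa(u).
\]
We insert Lemmas~\ref{lem:tower} and~\ref{lem:rows}. The term $3n|R\cap T|$
covers $2\sum_{u\in R\cap T}\kappa(u)$. We also have $|A|=o(N)$, and
$|R\cap X|=o(\xi)$ by~\eqref{eq:RX}. Therefore
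\[
 \Lambda(C)-\Lambda(V)\ge|W|\bigl(\delta-2\gamma^2t-o(\xi)\bigr)-o(N)|R|.
\]
Now we use the identity
\[
 |C|\bigl(\cost(C)-\cost(V)\bigr)
 =\Lambda(C)-\Lambda(V)+|R|\,\frac{\Lambda(V)}n.
\]
Here $|C|=(1-o(1))n$, $|W|/n=\lambda/\gamma$, and
$\Lambda(V)/n=(1+o(1))\lambda^2n=\Theta(N)$. It follows that
\begin{equation}\label{eq:inside}
 \cost(C)-\cost(V)\ge\lambda\Bigl(\frac\delta\gamma-2\gamma t-o(\xi)\Bigr)
 +(1-o(1))\lambda^2|R|.
\end{equation}

Adding~\eqref{eq:outside} and~\eqref{eq:inside}, and using~\eqref{eq:cost}, we
obtain
\[
 \varphi(V)-\varphi(G_n,\mathcal C)\ge\frac14
 +\lambda\Bigl(\frac\delta\gamma+0.04\gamma t-o(\xi)\Bigr)
 +(0.01-o(1))\lambda^2|R|.
\]
Since $\xi=t+\delta$, the second term is nonnegative for large $k$, and the third
is positive. This contradicts the assumption that $\mathcal C$ is competitive.
\qed\end{proof}

\section{Omitted proof in Section~\ref{sec:price}}

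\begin{proof}[of Theorem~\ref{thm:price}]
Let $D\ge12$ and $r=\lfloor D/2\rfloor$. Suppose first that $G$ is indivisible.
By Lemma~\ref{lem:mgf} and Markov's inequality, $\Pr[I+J\ge r]\le4z_0^{-r}$.
Lemma~\ref{lem:cut}(a) and $\Phi(V)\ge n^2/2$ show that $G[C_r]$ has diameter at
most $D$ and that
\[
 \varphi(C_r)\ge\frac{\Phi(C_r)}n\ge(1-8z_0^{-r})\varphi(V).
\]
For an arbitrary graph, apply this to each coalition of an optimal partition that
contains an edge, and make all remaining vertices singletons. This gives
$\eta(D)\le8z_0^{-\lfloor D/2\rfloor}$.

For the lower bound, let $D$ be large and take $G_n$ from
Theorem~\ref{thm:lower} with $n=\lceil2^{(D+1)/c}\rceil$. Its diameter exceeds
$D$, so $\OPT_D(G_n)<\OPT(G_n)-1/4$. Since $\OPT(G_n)\le n$, we get
$\eta(D)\ge1/(4n)=2^{-O(D)}$.
\qed\end{proof}

\end{document}
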